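# A LAW OF THE LOGARITHM FOR WEIGHTED EMPIRICAL PROCESSES WITH BOUNDED, SEQUENTIALLY CHOSEN WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear model with $p\ge2$ parameters whose regressors are bounded but otherwise arbitrary functions of the earlier responses. The errors are i.i.d. with a regular density (normal, Laplace, logistic and Student densities qualify) and Fisher information $J$. We find the largest limit set that a sampling rule can give the weighted empirical process at the scale $(\log n)^{1/2}$, both at an arbitrary parameter and at almost every parameter.

The result applies to standard R, L and M estimators whose influence function has variance $\sigma^2$ and a finite fourth moment, provided that the smallest design eigenvalue grows faster than $\log n$. At almost every parameter, the sum of squared errors of the fitted values is at most $(p-1)(\sigma^2-1/J+o(1))\log n$. One sampling rule reaches this level infinitely often at every parameter.

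For an efficient estimator and $p=2$, the parameters at which the sum reaches $(c/J)\log n$, $0<c\le1$, form a set of Hausdorff dimension at most $2(1-c)$, and this value is attained. For $p\ge3$ we give two-sided bounds, and the exact value conditionally on the Nikodym maximal conjecture.

*AMS Subject Classification:* Primary 60F15; Secondary 62G30, 62L05, 42B25.

*Key Words and Phrases:* Weighted empirical process, stochastic regressors, R, L and M estimators, Hausdorff dimension, Nikodym maximal function.

## 1. Introduction.

The large sample theory of the R, L and M estimators in the model $Y_j=x_j'\theta+e_j$, $\theta\in\mathbb R^p$, rests on the weighted empirical process (cf. Koul (1977))

$$W_n(y)=S_n^{-1/2}\sum_{j=1}^n x_j\{I[e_j\le y]-F(y)\},\qquad S_n=I_p+\sum_{j=1}^n x_jx_j', \tag{1.1}$$

where $F$ is the distribution function of the errors. Ahmad and Lin (1981) were interested in these estimators when the regressors are chosen sequentially by an unspecified mechanism. They proved weak convergence for scalar random weights that are independent of the errors. Koul and Ossiander (1994) allowed weights that depend on past errors. Both papers require the normalized sum of squared weights to stabilize. We ask what an arbitrary mechanism can do to $W_n$ and to the estimators.

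Most of what is known concerns least squares. Extending Anderson and Taylor (1979), Lai and Wei (1982) showed that the squared error in the metric $S_n$ is $O(\log\det S_n)$. An example of Lai and Robbins (1981) shows that the logarithm is needed, and Khamaru et al. (2021) give minimax lower bounds that also carry a logarithm. The Lai–Robbins regressors, however, are built from the true errors, whereas a sampling rule sees only the responses.

This distinction matters. For normal errors, Sternby (1977) and Rootzén and Sternby (1984) proved consistency at almost every $\theta$ with no logarithmic condition; see Hu (1996) for Bayes estimates with other errors. The exceptional set can be nonempty (Nassiri-Toussi and Ren (1994)). As far as we know, neither the size of the logarithmic term at a typical parameter nor the size of the set where it is larger has been determined.

Theorem 2.1 answers the first question for the whole process. At an arbitrary parameter, the largest limit set is the ball of Finkelstein (1971). At almost every parameter, it is the section of that ball orthogonal to the score function. For an estimator with asymptotic variance $\sigma^2$, the worst coefficient of $\log n$ at almost every parameter is therefore

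$$(p-1)(\sigma^2-1/J)$$

(Theorem 2.8). Thus the part of the variance that a sampling rule can turn into a logarithmic bias is exactly the excess over the Cramér–Rao bound.

For efficient estimators this coefficient vanishes, and Theorem 2.7 measures the set of parameters at which a logarithmic term survives. The answer is exact for two parameters, in particular for fitting a straight line. Its proof uses Córdoba's (1977) maximal inequality for thin rectangles.

Throughout, the regressors are bounded and the errors are i.i.d. with a regular distribution. The results on estimators also require the Lai–Wei type condition (2.13). For $p\ge3$ we do not obtain the exact dimension unconditionally, and for inefficient estimators we do not determine the dimension at intermediate levels.

Three ideas are borrowed. The recursion (2.5) is that of Lai and Wei. The steering rule (2.11) adapts the Lai–Robbins example. The comparison of likelihoods in Lemma 2.4 is in the spirit of Rissanen's (1984) almost-everywhere bound for universal coding.

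## 2. Main Results.

Let $p\ge2$, and let $e,e_1,e_2,\ldots$ be i.i.d. with d.f. $F$. A *design* is a rule, not depending on $\theta$, that gives $x_j$ as a measurable function of $Y_1,\ldots,Y_{j-1}$ and of an independent randomization, with $|x_j|\le A$ for a constant $A$. We write $P_\theta$ for the law of the data and $Eg$ for $Eg(e)$. The letter $C$ denotes constants.

Let $\Psi$ be the class of functions $\psi(y)=by+\chi(y)$, where $\chi$ is left continuous with finite total variation $\|\chi\|_v$. We call $F$ *regular* if it has a density $f=\exp(-\rho_0)$, where $\rho_0$ is an indefinite integral of some $\psi_0\in\Psi$. **We assume throughout that $F$ is regular.** Then $f$ is positive, bounded and uniformly continuous, $\psi_0(e)$ has all moments, $E\psi_0=0$, and $J=E\psi_0^2\in(0,\infty)$. For $\psi\in\Psi$ with $E\psi^2<\infty$, integration by parts gives

$$\gamma(\psi):=\int f\,d\psi=E\psi\psi_0 . \tag{2.1}$$

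Let $\lambda_n$ be the smallest eigenvalue of $S_n$. Put $|h|_n^2=h'S_nh$, $D_n=\log\det S_n$ and $\ell_j=x_j'S_j^{-1}x_j$. Since $1-\ell_j=\det S_{j-1}/\det S_j$, and by the Cauchy–Schwarz inequality,

$$\sum_{j\le n}\ell_j\le D_n\le p\log(1+A^2n),\qquad (x_j'h)^2\le\ell_j|h|_n^2\quad(j\le n). \tag{2.2}$$

Also, for any real $v_1,\ldots,v_n$,

$$\Big|S_n^{-1/2}\sum_{j\le n}x_jv_j\Big|^2\le\sum_{j\le n}v_j^2. \tag{2.3}$$

For $g$ with $Eg=0$ and $Eg^4<\infty$, define

$$M_n(g)=\sum_{j\le n}x_jg(e_j),\qquad Z_n(g)=\int g\,dW_n=S_n^{-1/2}M_n(g),$$

$$\Lambda(g)=\limsup_{n\to\infty}\frac{|Z_n(g)|^2}{(p-1)\log n},\qquad V(g)=Eg^2-\frac{(Eg\psi_0)^2}{J}.$$

Let $\mathcal C$ be the random set of all uniform limits of subsequences of the sequences

$$\{(p-1)\log n\}^{-1/2}\,u_n'W_n(\cdot),\qquad u_n\in\mathbb R^p,\ |u_n|\le1. \tag{2.4}$$

Let $K$ be the set of functions $y\mapsto\int_{-\infty}^yk\,dF$ with $Ek=0$ and $Ek^2\le1$. Let $K_0$ be the subset for which also $Ek\psi_0=0$.

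**THEOREM 2.1.** *Let $Eg=0$ and $Eg^4<\infty$. The following assertions hold $P_\theta$-almost surely.*

(i) *For every design and every $\theta$, all the sequences* (2.4) *are relatively compact in the uniform norm, $\mathcal C\subset K$, and $\Lambda(g)\le Eg^2$.*

(ii) *For every design, and all $\theta$ outside a Lebesgue null set not depending on $g$, we have $\mathcal C\subset K_0$ and $\Lambda(g)\le V(g)$.*

(iii) *There is a design, depending only on $F$ and $p$, for which $\mathcal C\supset K_0$ and $\Lambda(g)\ge V(g)$ at every $\theta$, while $\mathcal C=K$ and $\Lambda(g)=Eg^2$ at every $\theta$ in a dense $G_\delta$ set. In this design the first coordinate of each $x_j$ is $1$, and $\lambda_n/\log n\to\infty$ for all data.*

**REMARK.** For $g=I[\,\cdot\le y]-F(y)$ we get $V(g)=F(y)(1-F(y))-f(y)^2/J$. This is the variance found by Durbin (1973) for the empirical process with an efficiently estimated location, although nothing is estimated in (1.1).

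**PROOF.** We establish (a) the bound on $\Lambda$ at every parameter, (b) equicontinuity, (c) the bound at almost every parameter, (d) the lower bounds, and (e) the form of the limit sets. Lemmas 2.2 and 2.3 hold for every predictable sequence with $|x_j|\le A$, with constants that do not depend on the sequence.

(a) *The bound at every parameter.*

**LEMMA 2.2.** *For $\lambda\ge1$ let $S_n^\lambda=S_n+(\lambda-1)I_p$, let $Q_n^\lambda=M_n(g)'(S_n^\lambda)^{-1}M_n(g)$, and put*

$$\Gamma_\lambda=\sup_n\{Q_n^\lambda-Eg^2\log\det(S_n^\lambda/\lambda)\}.$$

*Then $P[\Gamma_\lambda>u]\le C/u$ for all $u>0$, where $C$ does not depend on $\lambda$.*

**PROOF.** We may assume $Eg^2>0$. In this proof compute $\ell_j$ from $S_j^\lambda$, and put $a_j=x_j'(S^\lambda_{j-1})^{-1}M_{j-1}(g)$. The Sherman–Morrison formula gives

$$Q_n^\lambda=2\sum_{j\le n}(1-\ell_j)a_jg(e_j)-\sum_{j\le n}(1-\ell_j)a_j^2+\sum_{j\le n}\ell_jg(e_j)^2. \tag{2.5}$$

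For a martingale $X$ started at $0$, the inequality of Dubins and Savage (1965) states that $P[X_n\ge u+v\langle X\rangle_n\text{ for some }n]\le(1+uv)^{-1}$. With $v=1/(4Eg^2)$, it shows that the first two terms of (2.5) together ever exceed $u/2$ with probability at most $C/u$.

Next,
$$\ell_j^2\le A^2|(S_j^\lambda)^{-1}x_j|^2\le A^2\operatorname{tr}\{(S_{j-1}^\lambda)^{-1}-(S_j^\lambda)^{-1}\},$$
so $\sum\ell_j^2\le pA^2$. Hence the martingale $\sum\ell_j\{g(e_j)^2-Eg^2\}$ is bounded in $L^2$, uniformly in $\lambda$. Since $\sum_{j\le n}\ell_j\le\log\det(S_n^\lambda/\lambda)$, Doob's inequality completes the proof. ‖

Fix $\varepsilon>0$, and let $\lambda$ run through $1$ and the numbers $\exp\{(1+\varepsilon)^i\}$, $i\ge1$. By the Borel–Cantelli lemma, almost surely $\Gamma_\lambda\le\varepsilon\log\lambda+O(1)$ along this sequence. Given $n$, take the largest such $\lambda\le1+\varepsilon\lambda_n$. Then $S_n^\lambda\le(1+\varepsilon)S_n$, so $|Z_n(g)|^2\le(1+\varepsilon)Q_n^\lambda$. Moreover

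$$\log\det(S_n^\lambda/\lambda)\le(p-1)\log n+\log(\lambda_n/\lambda)+O(1)\le(p-1+\varepsilon)\log n+O(1).$$

Letting $\varepsilon\to0$ gives $\Lambda(g)\le Eg^2$.

(b) *Equicontinuity.* We include a perturbation that will be needed later. Put

$$U_n(y,h)=S_n^{-1/2}\sum_{j\le n}x_j\{I[e_j\le y+x_j'h]-F(y+x_j'h)\}.$$

**LEMMA 2.3.** *For each $\eta>0$ there is $\delta>0$ such that, for all large $N$, the following holds with probability at least $1-1/N$. Whenever $n\le N$, $|h|\le N$, $\max_{j\le n}|x_j'h|\le\delta$ and $|F(y)-F(\tilde y)|\le\delta$,*

$$|U_n(y,h)-W_n(\tilde y)|\le\eta(\log N)^{1/2}, \tag{2.6}$$

*and, for every $\psi=by+\chi\in\Psi$,*

$$\Big|S_n^{-1/2}\sum_{j\le n}x_j\{\psi(e_j-x_j'h)-\psi(e_j)+\gamma(\psi)x_j'h\}\Big|\le\eta\|\chi\|_v\{(\log N)^{1/2}+|h|_n\}. \tag{2.7}$$

**PROOF.** We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). It states that if adapted variables $\xi_j$ satisfy $E[\exp(t\xi_j)\mid\text{past}]\le\exp(vt^2/2)$ for all $t$, then

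$$P\Big[\big|S_n^{-1/2}\textstyle\sum_{j\le n}x_j\xi_j\big|^2>v(D_n+2u)\text{ for some }n\Big]\le\exp(-u). \tag{2.8}$$

The centered indicator of an event of probability at most $\pi$ has logarithmic moment generating function at most $\min\{|t|,\pi t^2\exp|t|\}$. It therefore satisfies the hypothesis with some $v=v(\pi)$ that tends to $0$ with $\pi$.

Let $\delta<1$, and replace $x_j'h$ by its truncation $s_j(h)$ to $[-\delta,\delta]$. Take an $N^{-2}$-net of the ball $|h|\le N$. For $y$ and $\tilde y$ take the grid of points $F^{-1}(i/N^2)+l/N^2$, where $0\le i\le N^2$ and $|l|\le N^2$. There are at most $N^C$ grid triples $(y,\tilde y,h)$.

For a triple with $|F(y)-F(\tilde y)|\le2\delta$, the variable $I[e_j\le y+s_j(h)]-I[e_j\le\tilde y]$ is, up to a predictable sign, the indicator of an event of conditional probability at most $C\delta$. For small $\delta$, inequality (2.8) with $u=C\log N$ gives (2.6), with $\eta/2$ in place of $\eta$, at all such triples. The exceptional probability is at most $1/(2N)$.

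Moving $(y,h)$ to a neighboring grid point changes the $j$th indicator only if $e_j$ lies in a predictable interval of probability at most $CN^{-2}$, which depends only on the grid cell. For a given cell, this happens for $k$ or more indices $j\le N$ with probability at most $(C/N)^k$. A sufficiently large constant $k$ therefore serves for all cells at once. By (2.3) the discretization error is then bounded by a constant, and the same holds for $\tilde y$. This proves (2.6).

Finally,

$$\psi(e-s)-\psi(e)+\gamma(\psi)s=-\int\{I[e\le y+s]-I[e\le y]-f(y)s\}\,d\chi(y).$$

Decrease $\delta$ so that $|F(y+s)-F(y)-f(y)s|\le\eta|s|$ for all $y$ and $|s|\le\delta$. Then (2.7) follows from (2.6) with $\tilde y=y$ and from (2.3). ‖

Take $h=0$ and let $N$ run through the powers of $2$. Almost surely the sequences (2.4) are asymptotically equicontinuous for the distance $|F(y)-F(\tilde y)|$. Since they vanish at $\pm\infty$, they are relatively compact, and their limits are continuous.

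(c) *The bound at almost every parameter.* For a compactly supported probability measure $\mu$ on $\mathbb R^p$, define

$$\mu_N^*(\vartheta)=\sup_S\,(\det S)^{1/2}\,\mu\{\theta:(\theta-\vartheta)'S(\theta-\vartheta)<\log^2N\}.$$

The supremum is over symmetric $S$ with $I_p\le S\le(1+A^2N)I_p$. This function vanishes outside a ball of radius $O(\log N)$.

**LEMMA 2.4.** *Suppose that $\int\mu_N^*(\vartheta)\,d\vartheta\le N^{b/2+o(1)}$ for some $b\ge0$. Then, for every design and $\mu$-almost every $\theta$,*

$$\limsup_{n\to\infty}\frac{|Z_n(\psi_0)|^2}{J\log n}\le b\qquad P_\theta\text{-a.s.}$$

**PROOF.** Write $Z_n=Z_n(\psi_0)$ and $L=\log N$. Call $j\le N$ *heavy* if $\ell_j>L^{-3}$, and *light* otherwise. This is decided by the data preceding $Y_j$. By (2.2) there are at most $CL^4$ heavy indices, and $|x_j'h|\le L^{-1/2}$ whenever $j\le n$ is light and $|h|_n\le L$.

Let $\tau_i$ be the first $n\ge0$ with $D_n\ge i$. Only values $i\le CL$ can have $\tau_i\le N$. Let $\theta_0$ be a point of $L^{-5}\mathbb Z^p$ nearest to $\theta$.

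Fix $\eta\in(0,1)$. Outside an event of $P_\theta$-probability $O(1/L)$, uniformly in $\theta$, the following five statements hold for all $n\le N$.

1. $|Z_n|^2\le CL$. This is Lemma 2.2.

2. $|S_n^{-1/2}\sum_{j\le n,\ \rm heavy}x_j\psi_0(e_j)|\le\eta L^{1/2}$. To see this, apply Lemma 2.2 to the heavy regressors alone. Their matrix is at most $S_n$ and has log determinant $O(\log L)$.

3. Inequality (2.7) holds for $\psi_0$ and the light regressors alone.

4. $\sum_{j\ \rm heavy}|\rho_0(Y_j-x_j'\theta_0)-\rho_0(e_j)|\le1$. Indeed, each term is at most $CL^{-5}(1+|\psi_0(e_j)|)$, so the sum has mean $O(1/L)$.

5. $|Z_n|\le|Z_{\tau_i}|+\eta L^{1/2}$ if $\tau_i\le n<\tau_{i+1}$.

For statement 5, note that $S_{\tau_i}\le S_n\le3S_{\tau_i}$ in this range, and that the event $\{\tau_i<j<\tau_{i+1}\}$ is predictable. The martingale $\sum S_{\tau_i}^{-1/2}x_j\psi_0(e_j)$ over these $j$ thus has coefficients whose squared norms sum to at most $2p$. By the Burkholder–Rosenthal inequality its maximum has a bounded fourth moment. Markov's inequality and a union over $i$ give the claim.

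Let $q_n(\theta)=\prod_{j\le n}f(Y_j-x_j'\theta)$. Let $q_n(\vartheta,\theta_0)$ be the same product with $\theta_0$ in the heavy factors and $\vartheta$ in the light ones. For fixed $(\vartheta,\theta_0)$, these products are also the densities of a probability law for the data.

Put $s_j=x_j'h$ and $z=S_n^{1/2}h$. The light factors contribute

$$\int_0^1\sum_{j\le n,\ \rm light}s_j\psi_0(e_j-us_j)\,du$$

to $\log\{q_n(\theta+h,\theta_0)/q_n(\theta)\}$. By statements 2 to 4, for $|z|\le L$ this logarithm is at least

$$z'Z_n-\tfrac12J|z|^2-C\eta|z|(L^{1/2}+|z|)-1.$$

Now restrict to $|z-Z_n/J|\le1$. By statement 1 and for large $N$, we have $|z|<L$, and the last expression is at least $|Z_n|^2/(2J)-C_1\eta L$, where $C_1$ does not depend on $\eta$. The corresponding set of $h$ has volume proportional to $(\det S_n)^{-1/2}$.

Let $\varepsilon>0$. If statements 1 to 4 hold up to time $n$ and $|Z_n|^2\ge(b+\varepsilon)JL$, it follows that

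$$q_n(\theta)\le CN^{-(b+\varepsilon)/2+C_1\eta}(\det S_n)^{1/2}\sum_{\theta_0}\int_{|\vartheta-\theta|_n<L}q_n(\vartheta,\theta_0)\,d\vartheta . \tag{2.9}$$

Here the sum runs over the $O(L^{5p})$ grid points within distance $1$ of the support of $\mu$.

Integrate (2.9) with respect to $\mu(d\theta)$ and over the data in $\{\tau_i=n\}$. Then sum over $n\le N$ and over $i$. For fixed $i,\vartheta,\theta_0$, the integrals of $q_n(\vartheta,\theta_0)$ over the sets $\{\tau_i=n\}$ add up to at most $1$. By Fubini's theorem the total is at most

$$L^CN^{-(b+\varepsilon)/2+C_1\eta}\int\mu_N^*(\vartheta)\,d\vartheta .$$

For small $\eta$ this is bounded by a negative power of $N$. Decreasing $\eta$ if necessary and using statement 5, we obtain

$$\int P_\theta\Big[\max_{n\le N}|Z_n|^2>(b+2\varepsilon)J\log N\Big]\mu(d\theta)=O(1/\log N).$$

Apply the Borel–Cantelli lemma along $N=\lceil\exp\{(1+\varepsilon)^k\}\rceil$, and let $\varepsilon\to0$. ‖

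If $\mu$ is uniform on a ball, then $\mu_N^*\le C\log^pN$, and the lemma applies with $b=0$. Hence $\Lambda(\psi_0)=0$ almost surely for almost every $\theta$. Write $g=g_0+(Eg\psi_0/J)\psi_0$. Then $Eg_0^2=V(g)$, and part (a) gives $\Lambda(g)=\Lambda(g_0)\le V(g)$.

(d) *An extremal design.* The next lemma shows that functions of the errors orthogonal to the score can be observed approximately without knowing $\theta$.

**LEMMA 2.5.** *Let $Ek=Ek\psi_0=0$, $Ek^2=1$ and $\eta>0$. There are an integer $B$ and a function $G$ on $\mathbb R^B$, unchanged when a constant is added to all its arguments, such that $G(e_1,\ldots,e_B)$ has mean $0$ and variance $1$, and*

$$E\Big\{G(e_1,\ldots,e_B)-B^{-1/2}\sum_{j\le B}k(e_j)\Big\}^2<\eta^2. \tag{2.10}$$

**PROOF.** A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So we may assume that $k$ is a constant plus a smooth function of compact support. Then $Ek'=Ek\psi_0=0$.

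Let $T$ be the median of $y_1,\ldots,y_B$ minus the median of $F$. The function $G_B=B^{-1/2}\sum k(y_j-T)$ has the required invariance. At $y_j=e_j$ we have $T=O_P(B^{-1/2})$, and hence

$$G_B-B^{-1/2}\sum k(e_j)=-TB^{-1/2}\sum k'(e_j)+O(B^{1/2}T^2)\xrightarrow{P}0 .$$

The squares of $B^{-1/2}\sum k(e_j)$ are uniformly integrable. It therefore suffices to truncate $G_B$ at a large fixed level, take $B$ large, and standardize. ‖

We make a countable list of *tasks* $(s,B,G)$, in which $s$ runs through the rationals in $(0,1)$.

- In a task of *type I*, the pair $(B,G)$ comes from Lemma 2.5. Here $k$ runs through a countable dense set of the functions allowed there, and $\eta=1,\frac12,\frac13,\ldots$
- In a task of *type II*, $B=1$, and $G$ runs through a countable set of Lipschitz functions that is dense in $\{k:Ek=0,\ Ek^2=1\}$.

The design proceeds in epochs, and each task is assigned infinitely many of them. The $\nu$th epoch has an integer $m=m_\nu$, and we put

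$$r=\lceil m^s\log m\rceil,\qquad i_0=\lceil r\log^4m\rceil .$$

We choose $m$ so that $m^{s/2}$ is an integer, $m^s\ge\nu$, $i_0<m$, and $\log m$ exceeds both $B$ and the number of earlier observations. The $m_\nu$ may increase as rapidly as we please. Fix a basis $v_1,\ldots,v_{p-1}$ of $\mathbb R^{p-1}$ whose first coordinates are all $1$. An epoch has two stages.

*Exploration.* Cycle $r$ times through the $p$ linearly independent points $(v_1,0),\ldots,(v_{p-1},0),(v_1,1)$. The sample medians at these points give an estimate of $\theta$ with error $O_P(r^{-1/2})$. Round it to a nearest point $\theta^\sharp$ of the lattice $m^{-s/2}\mathbb Z^p$.

*Steering.* For each $a=1,\ldots,p-1$ in turn, take $m$ blocks of $B$ observations, with the $i$th block at the point $(v_a,t_i)$. For type I, let $G_i$ be $G$ evaluated at the responses of the block. For type II, let $G_i=G(Y-x'\theta^\sharp)$, where $(x,Y)$ is the single observation of the block. Writing bars for running means, put $t_i=0$ for $i\le i_0$ and

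$$t_{i+1}=\bar t_i-r^{1/2}\,\bar G_i,\qquad i\ge i_0, \tag{2.11}$$

truncated to $[-1,1]$.

This is a bounded design. The eigenvalue $\lambda_n$ is at least a constant times the number of completed exploration cycles. Since $r/\log m\to\infty$, we have $\lambda_n/\log n\to\infty$ for all data.

Call an epoch *suitable* for $\theta$ if it is of type I, or if $\theta$ is at distance less than $m^{-1/2}$ from $m^{-s/2}\mathbb Z^p$ in the maximum norm.

**LEMMA 2.6.** *Fix $\theta$, $g$ and a task that has infinitely many suitable epochs. Put $\Phi=B^{-1/2}\sum_{j\le B}g(e_j)$ and $\kappa=E[G(e_1,\ldots,e_B)\Phi]$. As $n$ runs through the ends of these epochs,*

$$|Z_n(g)|^2\ge\{(1-s)\kappa^2-o_P(1)\}(p-1)\log n .$$

*In particular, $\Lambda(g)\ge(1-s)\kappa^2$ almost surely.*

**PROOF.** For i.i.d. centered variables $\xi_i$ with finite variance, $\sum_{i\le m}\bar\xi_i^{\,2}/\log m\to E\xi_1^2$ almost surely. This follows from (2.5) in dimension one with $x_j=\lambda=1$. There the left side is $O(\log\log m)$, the last sum is $(E\xi_1^2+o(1))\log m$, and the martingale is $o(\sum a_j^2)+O(1)$. Polarization gives the corresponding limit for products.

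Fix $a$, let $\Phi_i$ be the value of $\Phi$ on the $i$th block, and put $H=\log(m/i_0)\sim(1-s)\log n$. For type I the pairs $(G_i,\Phi_i)$ are i.i.d., by the invariance of $G$. With sums over $i_0\le i<m$, we thus have

$$\sum\tfrac{i}{i+1}\bar G_i^2=(1+o_P(1))H,\qquad\sum\tfrac i{i+1}\bar G_i(\bar\Phi_i-\Phi_{i+1})=(\kappa+o_P(1))H, \tag{2.12}$$

because the terms involving $\Phi_{i+1}$ form a martingale with variance $O(H)$.

For type II, with probability tending to one, $\theta^\sharp$ is the lattice point within $m^{-1/2}$ of $\theta$. This event is determined before the steering begins. On it, $\bar G_i$ differs by $O(m^{-1/2})$ from its value at the true errors. The squares of these differences sum to $O(1)$, so (2.12) persists, by the Cauchy–Schwarz inequality and the same variance bound.

In both cases, with probability tending to one, $|\bar G_i|\le i^{-1/2}\log m$ for all $i\le m$. Then $r^{1/2}|\bar G_i|\le(i_0/i)^{1/2}/\log m$. Since $\bar t_{i+1}-\bar t_i=(t_{i+1}-\bar t_i)/(i+1)$, all the $t_i$ are $O(1/\log m)$, and no truncation occurs. The updating formulas for sums of squares and products, together with (2.12), now give

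$$\sum_{i\le m}(t_i-\bar t_m)^2=\sum_{i<m}\tfrac i{i+1}(t_{i+1}-\bar t_i)^2=r(1+o_P(1))H,$$

$$\sum_{i\le m}(t_i-\bar t_m)\Phi_i=\sum_{i<m}\tfrac i{i+1}(t_{i+1}-\bar t_i)(\Phi_{i+1}-\bar\Phi_i)=r^{1/2}(\kappa+o_P(1))H .$$

Choose the bounded random vector $h$ for which $(v_a,t)'h=t-\bar t_m$ in each of the $p-1$ runs, each run having its own $\bar t_m$. The $O(r)$ observations that precede this steering stage contribute $O(r)$ to $|h|_n^2$ and $O_P(r^{1/2})$ to $h'M_n(g)$. Therefore

$$|h|_n^2=(p-1)Br(1+o_P(1))H,\qquad h'M_n(g)=(p-1)(Br)^{1/2}(\kappa+o_P(1))H .$$

Since $|Z_n(g)|^2\ge(h'M_n(g))^2/|h|_n^2$, the first assertion follows. The second holds because events whose probabilities tend to one almost surely occur infinitely often. ‖

The number $V(g)$ is the squared norm of the projection of $g$ on the orthogonal complement of $\{1,\psi_0\}$. By (2.10), the supremum of $(1-s)\kappa^2$ over tasks of type I is therefore at least $V(g)$. Thus $\Lambda(g)\ge V(g)$ at every $\theta$.

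For a task of type II, let $\mathcal A(s,G)$ be the set of $\theta$ for which infinitely many of its epochs are suitable. This is a dense $G_\delta$, and so is the intersection of all these sets. On the intersection, Lemma 2.6 gives $\Lambda(g)\ge Eg^2$.

(e) *The limit sets.* Put $g_y=I[\,\cdot\le y]-F(y)$, and let $w\in\mathcal C$. Apply (a) to the countably many functions $g=\sum c_ig_{y_i}$ with $c_i,y_i$ rational. This gives $|\sum c_iw(y_i)|^2\le Eg^2$. By the Riesz representation theorem, $w(y)=Ekg_y$ for some $k$ with $Ek=0$ and $Ek^2\le1$, so $w\in K$. Where (c) applies, we obtain $(Ekg)^2\le V(g)$ for all centered square integrable $g$. Taking $g=\psi_0$ shows that $w\in K_0$.

Conversely, suppose that $Ek=0$, $Ek^4<\infty$ and $\Lambda(k)=Ek^2=1$. Write $b_n=\{(p-1)\log n\}^{1/2}$. Choose unit vectors $u_n$ and a subsequence along which $u_n'Z_n(k)/b_n\to1$. For rational $t$ and $y$, part (a) gives, along this subsequence,

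$$\limsup\{1+t\,u_n'W_n(y)/b_n\}\le\{E(k+tg_y)^2\}^{1/2}=1+tEkg_y+O(t^2).$$

Letting $t\to0$ from both sides shows that $u_n'W_n(y)/b_n\to Ekg_y$. By (b) the convergence is uniform in $y$.

The set $\mathcal C$ is closed and is stable under multiplication by numbers in $[0,1]$. Applying (d) to a countable dense set of functions $k$ therefore yields the inclusions in (iii). The theorem is proved. ‖

We turn to the parameters at which the score itself has a logarithmic term. For $0<c\le1$ define the Borel set

$$\mathcal E_c=\{\theta:\ P_\theta[\Lambda(\psi_0)\ge cJ]>0\}.$$

Let $\mathcal M_Nw(\vartheta)$ be the supremum of the averages of $|w|$ over rectangular boxes centered at $\vartheta$, of any orientation, with sides between $1/N$ and $N$. Consider the inequality

$$\|\mathcal M_Nw\|_{L^p(\mathbb R^p)}\le C_\varepsilon N^\varepsilon\|w\|_{L^p(\mathbb R^p)}\quad\text{for every }\varepsilon>0. \tag{N$_p$}$$

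Córdoba (1977) proved that the maximal operator over plane rectangles with given sides and arbitrary orientation has $L^2$ norm at most a constant times a power of $\log(2+\text{eccentricity})$. Summing over $O(\log^2N)$ dyadic pairs of sides shows that (N$_2$) is true. For $p\ge3$, (N$_p$) is a form of the Nikodym maximal conjecture, which we do not prove.

**THEOREM 2.7.** *Let $0<c\le1$, and let $\dim$ denote Hausdorff dimension.*

(i) *For every design, $\dim\mathcal E_c\le p(1-c)+c$.*

(ii) *If $p=2$, or more generally if* (N$_p$) *holds, then $\dim\mathcal E_c\le p(1-c)$ for every design.*

(iii) *The design of Theorem* 2.1(iii) *can be chosen so that, for all $c$, the set $\mathcal E_c$ is nonempty and $\dim\mathcal E_c\ge p(1-c)$.*

*In particular, when $p=2$ the largest possible dimension of $\mathcal E_c$ is exactly $2(1-c)$.*

**REMARK.** A large score at $\theta$ means that $\theta$ lies on the prolongation of a thin ridge of the likelihood. Averaged over the data, the ridges cover the parameter space evenly. The maximal inequality limits how much their prolongations can overlap.

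**PROOF.** Let $0<d<\dim\mathcal E_c$. By Frostman's lemma, $\mathcal E_c$ carries a compactly supported probability measure $\mu$ that gives mass at most $Ct^d$ to every ball of radius $t$.

Let $w$ be the convolution of $\mu$ with the uniform density on the ball of radius $(1+A^2N)^{-1/2}$. Then $\|w\|_1=1$ and $\|w\|_\infty\le CN^{(p-d)/2}$. Each ellipsoid in the definition of $\mu_N^*$ contains the concentric ball of that radius. Its $\mu$-measure is therefore at most the integral of $w$ over the doubled ellipsoid. Enclosing the latter in a box of comparable volume gives, for large $N$,

$$\mu_N^*\le C(\log N)^p\,\mathcal M_Nw .$$

Recall that $\mu_N^*$ vanishes outside a ball of radius $O(\log N)$. The trivial bound $\mathcal M_Nw\le\|w\|_\infty$ shows that Lemma 2.4 applies with $b=p-d$. Under (N$_p$), Hölder's inequality and $\|w\|_p\le\|w\|_\infty^{1-1/p}$ show that it applies with $b=(p-d)(p-1)/p$. Since $\mu$ is carried by $\mathcal E_c$, the lemma forces $(p-1)c\le b$. The two values of $b$ give (i) and (ii).

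For (iii), the dense $G_\delta$ of Theorem 2.1 lies in every $\mathcal E_c$. Let $c<1$, and let $s\in(0,1-c)$ be rational. Choose a task $(s,1,G)$ of type II with $(1-s)(EG\psi_0)^2\ge cJ$. By Lemma 2.6, $\mathcal E_c\supset\mathcal A(s,G)$.

This set contains the $p$-fold product of $\bigcap_mH_m$. Here $m$ runs through the epochs of the task, and $H_m$ is the union of the closed intervals of length $m^{-1/2}$ centered at the points of $m^{-s/2}\mathbb Z$. If the $m$ increase rapidly enough, this intersection has dimension $s$ (Falconer (2003), Example 4.7). Its product has dimension at least $ps$. Now let $s\uparrow1-c$. ‖

Our last theorem carries these results over to estimators. We consider three classes, each with its influence function $g$.

(M) Let $\psi\in\Psi$ be nondecreasing and nonconstant, with $E\psi=0$ and $E\psi^4<\infty$, and let $\rho$ be an indefinite integral of $\psi$. The estimator $\hat\theta_n$ minimizes $\sum\rho(Y_j-x_j'\vartheta)$, and $g=\psi/\gamma(\psi)$. This class contains least squares, least absolute deviations and Huber's estimator.

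(L) Let $x_j=(1,t_j)$. The estimator is $\hat\theta_n=\int\hat\theta_n(u)\,\pi(du)$, where $\hat\theta_n(u)$ is a measurable choice of the regression quantiles of Koenker and Bassett (1978). Here $\pi$ is a probability measure with compact support in $(0,1)$ and $\int F^{-1}d\pi=0$. With $\psi_u(y)=u-I[y\le F^{-1}(u)]$, the influence function is $g=\int\psi_u/f(F^{-1}(u))\,\pi(du)$.

(R) Let $x_j=(1,t_j)$ and $\theta=(\alpha,\beta)$. Let $\varphi$ be nondecreasing, nonconstant and Lipschitz on $[0,1]$, with $\int\varphi=0$. The estimator $\hat\beta_n$ minimizes the dispersion of Jaeckel (1972),
$$\sum_{j\le n}\varphi\Big(\frac{R_j(b)}{n+1}\Big)\{Y_j-(t_j-\bar t_n)'b\},$$
where $R_j(b)$ is the rank of $Y_j-t_j'b$. Here $g=\psi/\gamma(\psi)$ with $\psi=\varphi\circ F$.

In each case $\sigma^2=Eg^2$ is the classical asymptotic variance. Put $T_n=\sum_{j\le n}\{x_j'(\hat\theta_n-\theta)\}^2$ in cases (M) and (L), and $T_n=\sum_{j\le n}\{(t_j-\bar t_n)'(\hat\beta_n-\beta)\}^2$ in case (R).

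**THEOREM 2.8.** *Consider an estimator of type* (M), (L) *or* (R), *and a design such that, for every $\theta$,*

$$\lambda_n/\log n\to\infty\qquad P_\theta\text{-a.s.} \tag{2.13}$$

*Let $T^*=\limsup T_n/\log n$.*

(i) *Almost surely, $T^*\le(p-1)\sigma^2$ for every $\theta$, and $T^*\le(p-1)(\sigma^2-1/J)$ for almost every $\theta$.*

(ii) *For the design of Theorem* 2.1(iii), *almost surely $T^*\ge(p-1)(\sigma^2-1/J)$ for every $\theta$, and $T^*=(p-1)\sigma^2$ on a dense $G_\delta$. If $\sigma^2>1/J$, there is no $\theta$ at which $T_n$ is bounded in probability.*

(iii) *If $\sigma^2=1/J$, the set of $\theta$ at which $T^*\ge c(p-1)/J$ with positive probability is $\mathcal E_c$. For $p=2$ and $0<c\le1$, its largest possible dimension is $2(1-c)$.*

**PROOF.** By (2.1), $Eg\psi_0=1$ in all three cases. Hence $V(g)=\sigma^2-1/J$, and this vanishes only if $g=\psi_0/J$ almost everywhere. In view of Theorems 2.1 and 2.7 and Lemma 2.6, it suffices to prove that

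$$T_n=|Z_n(g)|^2+o(\log n)\qquad\text{a.s.} \tag{2.14}$$

Put $z=S_n^{1/2}h$. On any ball $|z|\le C(\log n)^{1/2}$, condition (2.13) gives $|h|\to0$ uniformly. Lemma 2.3, with $N$ running through the powers of $2$, shows that almost surely

$$S_n^{-1/2}\sum_{j\le n}x_j\psi(e_j-x_j'h)=Z_n(\psi)-\gamma(\psi)z+o((\log n)^{1/2}), \tag{2.15}$$

uniformly on every such ball. Also $Z_n(\psi)=O((\log n)^{1/2})$ by Theorem 2.1.

*Case* (M). The left side of (2.15) is minus a subgradient of the convex criterion, regarded as a function of $z$. For each $\varepsilon>0$ and all large $n$, this subgradient points strictly outward on the sphere of radius $\varepsilon(\log n)^{1/2}$ about $Z_n(g)$. All minimizers therefore lie inside that sphere, so

$$S_n^{1/2}(\hat\theta_n-\theta)=Z_n(g)+o((\log n)^{1/2}). \tag{2.16}$$

Since $\lambda_n\to\infty$, this gives (2.14).

*Case* (L). Let $\iota=(1,0,\ldots,0)'$. Then $\hat\theta_n(u)-F^{-1}(u)\iota$ is the M estimator with score $\psi_u$. The preceding argument is uniform on the support of $\pi$, because $\|\psi_u\|_v=1$, the number $\gamma(\psi_u)=f(F^{-1}(u))$ is bounded away from zero there, and $\sup_y|W_n(y)|=O((\log n)^{1/2})$. Integration over $u$ gives (2.16).

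*Case* (R). Put $h=(-\bar t_n'(b-\beta),\,b-\beta)$. As $b$ varies, $h$ ranges over the hyperplane $\sum_{j\le n}x_j'h=0$, and the $R_j(b)$ are the ranks of $e_j-x_j'h$. On the balls considered above,

$$\sum_{j\le n}F(y+x_j'h)=nF(y)+o((n\log n)^{1/2}).$$

Take the inner product of $U_n(y,h)-W_n(y)$ with $S_n^{1/2}\iota$, a vector of length $(n+1)^{1/2}$. By (2.6) and the Chung–Smirnov law of the iterated logarithm, the empirical d.f. of the $e_j-x_j'h$ is uniformly within $o((n^{-1}\log n)^{1/2})$ of $F$. Since $\varphi$ is Lipschitz,

$$\sum_{j\le n}\{\varphi(R_j(b)/(n+1))-\psi(e_j-x_j'h)\}^2=o(\log n).$$

By (2.3), relation (2.15) thus holds with the rank scores in place of $\psi(e_j-x_j'h)$.

The dispersion is convex. Arguing as in case (M), its minimizer in the variable $z$ is within $o((\log n)^{1/2})$ of the orthogonal projection of $Z_n(g)$ on the hyperplane with normal $S_n^{1/2}\iota-S_n^{-1/2}\iota$. The component of $Z_n(g)$ along this normal has size $O(n^{-1/2}|\sum g(e_j)|)+o(1)$, which is $o((\log n)^{1/2})$. This proves (2.14) and the theorem. ‖

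For example, suppose that a straight line is fitted under (2.13), with errors of unit variance. With normal errors, the worst value of $T^*$ at almost every parameter is $\pi/2-1$ for least absolute deviations, $\pi/3-1$ for the Wilcoxon estimator, and $0$ for least squares. With Laplace errors, it is $1/2$ for least squares and $0$ for least absolute deviations.
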